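# Lighthouse fields and sampling designs: optimal rates for the anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lighthouse field is a self-similar Gaussian texture whose spectral density is carried by a double cone. Biermé, Carré, Lacaux and Launay estimate its coherence index with an error of order $n^{-1/2}$ from monogenic coefficients on a grid of $n$ sites. We determine the best rate obtainable from $n$ noise-free values of the field, taken anywhere in the plane. The parameters range over a compact set that excludes the isotropic field and degenerate cones. If the points are chosen in a fixed number $r$ of successive rounds, the minimax rate in probability for the opening angle, the orientation and the coherence index is $n^{-1+4^{-r}}$. In particular, no design fixed in advance improves on the rate $n^{-3/4}$ of the square grid. With an unrestricted number of rounds the minimax rate is $n^{-1}$, and $O(\log\log n)$ rounds attain it. Upper and lower bounds agree up to constant factors. The lower bounds follow from an interpolation inequality for functions with spectrum in a cone, valid on every finite subset of the plane.

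**Keywords:** Gaussian field, Anisotropy, Lighthouse field, Coherence index, Minimax rate, Sampling design, Adaptive sampling.

**2010 Mathematics Subject Classification.** Primary: 62M40, 60G15. Secondary: 62K05, 62L05, 60G22.

## 1. Introduction

Rough textures with a preferred direction are often modelled by the anisotropic fractional Brownian fields of Bonami and Estrade [3]. Among the simplest are the elementary fields of [2], called lighthouse fields in [1]. Their spectral density is a power function restricted to a double cone. Besides the Hurst index $H$, they have two parameters, the orientation $\alpha_0$ and the half-opening $\delta$ of the cone. The latter is equivalent to the coherence index $\chi=\sin(2\delta)/(2\delta)$ of the Riesz structure tensor (see [1, 12]).

Biermé, Carré, Lacaux and Launay [1] estimate these parameters through the monogenic signal. On a grid of $n=N^2$ sites, they obtain central limit theorems for $H$ and $\chi$ with errors of order $n^{-1/2}$, and they also propose an estimator of $\alpha_0$. We ask how small the error on the anisotropy can be if both the estimator and the $n$ sampling points may be chosen freely.

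Efficiency theory for fractional Gaussian models mostly concerns spectral densities that are smooth in the parameter, see [4, 7, 13]. The closest result for general designs that we know is due to Castruccio [6], who bounds the Fisher information of arbitrary designs in a bounded domain. He assumes that the spectral density decays like the same power in every direction, which excludes lighthouse fields. Here the parameter moves the boundary of the support of the spectral density. For time series, Taniguchi [15] studied the non-regular problem of locating a spectral discontinuity. Multistage sampling is known to accelerate the estimation of a jump in a regression function [9], and exponents depending on the number of rounds also arise for batched bandits [11]. In these last two problems the noise is independent across observations. In ours, all values come from one realization and are observed without noise.

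Our main result holds for parameters in a compact set with $0<H<1$ and $0<\delta<\pi/2$. It gives the following minimax rates in probability for each of $\delta$, $\alpha_0$ and $\chi$.

| Rounds of sampling | $1$ | $2$ | fixed $r$ | unrestricted |
|---|---|---|---|---|
| Optimal error | $n^{-3/4}$ | $n^{-15/16}$ | $n^{-1+4^{-r}}$ | $n^{-1}$ |

The exponents have a geometric explanation. An edge of the cone creates long-range correlations in the perpendicular direction. A lattice rectangle of size $m\times L$ along that direction locates the edge up to $1/(L\sqrt m)$, provided it is aimed with accuracy $m/L$. With $mL\asymp n$, one round therefore turns an accuracy $\varepsilon$ into $n^{-3/4}\varepsilon^{1/4}$.

The main work is to prove that nothing does better. A design may contain clusters at $n$ different scales. Moreover, since the spectral density vanishes on an open set, the covariance matrix is not uniformly comparable to that of an isotropic field. Our lower bounds apply to any function of $n$ point values, including a numerical monogenic transform of an image with $n$ pixels. They do not apply to the exact monogenic coefficients in the theorems of [1], which depend on the field in the whole plane.

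Section 2 defines the sampling procedures and states the two main theorems. Section 3 gives the interpolation inequality, and Section 4 uses it to bound the information carried by an edge of the cone. Section 5 constructs the estimators. The Appendix contains the proofs.

## 2. Lighthouse fields and sampling procedures

Write $\Theta(\alpha)=(\cos\alpha,\sin\alpha)$ and $\langle t\rangle=1+|t|$. Directions are read modulo $\pi$. The edges of the cone are $\beta_\pm=\alpha_0\pm\delta$, and we set
$$\mathcal C=\{\omega\Theta(\alpha):\omega\in\mathbb R,\ \beta_-\le\alpha\le\beta_+\},\qquad f_\vartheta(\xi)=\mathbf 1_{\mathcal C}(\xi)|\xi|^{-2H-2},$$
where $\vartheta=(H,\beta_-,\beta_+)$. The lighthouse field $X$ is the continuous centered Gaussian field with $X(0)=0$ and
$$\operatorname{Var}\Big(\sum_x\mu_xX(x)\Big)=\int_{\mathbb R^2}\Big|\sum_x\mu_xe^{ix\cdot\xi}\Big|^2f_\vartheta(\xi)\,d\xi\tag{1}$$
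for finitely supported real weights with $\sum_x\mu_x=0$.

Fix $0<H_0<H_1<1$ and $0<\delta_0<\pi/4$. The parameter set is
$$\mathcal P=\{\vartheta:\ H_0\le H\le H_1,\ \ \delta_0\le\delta\le\pi/2-\delta_0,\ \ \alpha_0\in\mathbb R/\pi\mathbb Z\}.$$
The positive constants $c,C$ may depend on $H_0,H_1,\delta_0$, but never on $n$ or on the design. On $\mathcal P$ the map $\delta\mapsto\chi$ is bi-Lipschitz.

**Definition 2.1.** *A sampling procedure with budget $n$ and $r$ rounds chooses, in each round, finitely many points of $\mathbb R^2$ and observes $X$ at these points. The choice is a measurable function of the values seen in earlier rounds and of an independent random seed. At most $n$ points are used in total. We write $r=\infty$ when the number of rounds is unrestricted, and we put*
$$\varepsilon_{n,r}=n^{-1+4^{-r}},\qquad\varepsilon_{n,\infty}=n^{-1}.$$

**Theorem 2.2.** *Let $r\in\{1,2,\dots\}\cup\{\infty\}$. Let $\mathcal I\subset\mathcal P$ be a segment of positive length along which only $\delta$ varies, and let $\zeta$ be $\delta$ or $\chi$. There is $c=c(r,\mathcal I)>0$ such that, for $n$ large enough, every procedure with budget $n$ and $r$ rounds and every estimator $\widehat\zeta$ satisfy*
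$$\sup_{\vartheta\in\mathcal I}\mathbb P_\vartheta\big(|\widehat\zeta-\zeta|\ge c\,\varepsilon_{n,r}\big)\ge\frac14 .$$
*The same holds for $\zeta=\alpha_0$ when only $\alpha_0$ varies along $\mathcal I$.*

*Proof.* See Appendix. □

The lower bound thus holds even when the other two parameters are known. The matching upper bound assumes that all three are unknown.

**Theorem 2.3.** *Let $r\in\{1,2,\dots\}\cup\{\infty\}$ and $\eta>0$. There is $C=C(r,\eta)$ such that, for $n$ large enough, some procedure with budget $n$ and $r$ rounds provides estimators satisfying*
$$\sup_{\vartheta\in\mathcal P}\mathbb P_\vartheta\big(|\widehat\delta-\delta|+|\widehat\alpha_0-\alpha_0|+|\widehat\chi-\chi|>C\varepsilon_{n,r}\big)\le\eta .$$
*Its first round is a square grid. For $r=\infty$ it uses $O(\log\log n)$ rounds.*

*Proof.* See Appendix. □

**Remark 2.4.** There is no analogous lower bound for $H$. By self-similarity, $\log|X(\lambda x)|/\log\lambda\to H$ in probability as $\lambda\to\infty$, for $x\neq0$. One remote point therefore estimates $H$ to any prescribed accuracy. The anisotropy cannot be learned in this way.

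## 3. Interpolation with spectrum in a cone

Let $E\subset\mathbb R^2$ consist of the origin and $n\ge1$ other points. Let $\Sigma$ be the covariance matrix of $(X(x))_{x\in E\setminus\{0\}}$. It is positive definite, because distinct exponentials are linearly independent on $\mathcal C$. For $g:E\to\mathbb C$, set
$$\|g\|_E^2=\mathbf g^*\Sigma^{-1}\mathbf g,\qquad\mathbf g=(g(x)-g(0))_{x\in E\setminus\{0\}}.$$
This seminorm vanishes on constants, and $\|\Re g\|_E\le\|g\|_E$. It can be bounded by extending $g$ to a function with spectrum in $\mathcal C$.

**Lemma 3.1.** *Let $(u_j)_{j\in\mathbb Z}$ be a finitely supported family in the Sobolev space $W^{2,2}(\mathbb R^2)$, with each $\widehat u_j$ supported in $\mathcal C$. Then*
$$\Big\|\sum_ju_j\Big\|_E^2\le C\sum_j2^{-2j(H+1)}\int_{\mathbb R^2}\big(|u_j|^2+2^{4j}|D^2u_j|^2\big).$$

*Proof.* See Appendix. □

To build such extensions, we split $E$ into clusters that are, on average, well separated from the other points. The construction combines hierarchical splitting, as in [5], with the heavy-path idea of [14].

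**Lemma 3.2.** *There is a family $(A_e,a_e,b_e,D_e,\kappa_e)$, indexed by $n$ labels $e$, with $a_e\in A_e\subset E$, $b_e\in E\setminus A_e$, $D_e>0$ and $\kappa_e\ge1$, that has the following properties. We write $j_e=\lfloor\log_2D_e\rfloor$.*

(i) $\mathbf 1_{A_e}(a_{e'})-\mathbf 1_{A_e}(b_{e'})=\mathbf 1_{e=e'}$.

(ii) $\#A_e\le\kappa_e$, $\ \operatorname{diam}(A_e\cup\{b_e\})\le D_e$ *and* $\operatorname{dist}(A_e,E\setminus A_e)\ge D_e/\kappa_e$.

(iii) $\sum_e\kappa_e^{1/4}\le Cn$.

(iv) $\sum_{e:\,j_e=j}\kappa_e^{-3}\langle(x-a_e)/D_e\rangle^{-3}\le C$ *for all $j\in\mathbb Z$ and $x\in\mathbb R^2$.*

*Proof.* See Appendix. □

Let $\mathcal D_j$ be the partition of the plane into dyadic squares of side $2^j$, and let $x_Q$ be the center of a square $Q$.

**Proposition 3.3.** *There are weights $V_Q\ge0$, depending on $E$ but not on $\vartheta\in\mathcal P$, of which finitely many are nonzero at each scale, such that*
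$$\sum_j\sum_{Q\in\mathcal D_j}(V_Q+V_Q^2)\le Cn,\tag{2}$$
*and such that, for every finitely supported family $(g_j)$ of $C^1$ functions on $\mathbb R^2$,*
$$\Big\|\sum_jg_j\Big\|_E^2\le C\sum_j\sum_{Q\in\mathcal D_j}V_Q^{216}\,2^{-2jH}\sup_{|x-x_Q|\le3\cdot2^j}\big(|g_j|+2^j|\nabla g_j|\big)^2.\tag{3}$$

*Proof.* See Appendix. □

Without a spectral constraint, Sobolev trace norms on $n$ points can be controlled by $O(n)$ functionals [8]. Here the constraint produces the large power in (3). Its value does not matter, because the next section removes it.

## 4. Information carried by an edge

In polar coordinates, (1) becomes the turning-band representation
$$\Sigma=\int_{\beta_-}^{\beta_+}K_\alpha\,d\alpha .\tag{4}$$
Here $K_\alpha$ is the covariance matrix of $B(x\cdot\Theta(\alpha))$, $x\in E\setminus\{0\}$, where $B$ is the fractional Brownian motion with spectral density $|\omega|^{-2H-1}$. Moving an edge $\beta$ changes $\Sigma$ in the direction $\pm K_\beta$.

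We use the wavelet expansion of $B$ from [10]. Let $\psi$ be a real Meyer wavelet and put
$$\Psi(t)=(2\pi)^{-1/2}\int e^{i\omega t}|\omega|^{-H-1/2}\widehat\psi(\omega)\,d\omega,\qquad\psi_{jk}(x)=2^{jH}\Psi\big(2^{-j}x\cdot\Theta(\beta)-k\big).$$
Then $\Psi=2\Re\Psi^+$, where $\Psi^+$ is a Schwartz function with spectrum in $(0,\infty)$. Define $T:\ell^2(\mathbb Z^2)\to\mathbb R^{E\setminus\{0\}}$ by
$$Tc(x)=\sum_{j,k}c_{jk}\big(\psi_{jk}(x)-\psi_{jk}(0)\big).$$
Parseval's identity in the wavelet basis gives $K_\beta=TT^*$.

The pair $(j,k)$ corresponds to a band of width $2^j$ perpendicular to $\Theta(\beta)$. We measure the weight that $E$ puts on this band by
$$\Lambda_{jk}(\beta)=\sum_{Q\in\mathcal D_j}V_Q\,\big\langle k-2^{-j}x_Q\cdot\Theta(\beta)\big\rangle^{-2},$$
and we set $J_E(\beta)=\sum_{j,k}\Lambda_{jk}(\beta)^2$.

**Proposition 4.1.** *For $\vartheta\in\mathcal P$ and $\beta\in\{\beta_-,\beta_+\}$, we have, as quadratic forms on $\ell^2(\mathbb Z^2)$,*
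$$T^*\Sigma^{-1}T\le C\operatorname{diag}\big(\Lambda_{jk}(\beta)\big).$$
*In particular $\operatorname{tr}(\Sigma^{-1}K_\beta)\le Cn$.*

*Proof.* See Appendix. □

The Fisher information of $E$ about the edge $\beta$ equals $\frac12\|T^*\Sigma^{-1}T\|_{HS}^2$. It is therefore at most $CJ_E(\beta)\le Cn^2$. The next statement shows that one design cannot come close to $n^2$ in many directions.

**Proposition 4.2.** *For every interval $U$ of length $\ell\le1$ and every $0<\varepsilon\le\ell$,*
$$\frac1\ell\int_U\sup_{|\beta'-\beta|\le\varepsilon}J_E(\beta')\,d\beta\le C\Big(\frac{n^{3/2}}{\sqrt\ell}+\frac{n^2\varepsilon}{\ell}\Big).$$

*Proof.* See Appendix. □

## 5. Inference from grids and strips

### 5.1. A pilot estimator

**Proposition 5.1.** *There is an estimator $\widetilde\vartheta=(\widetilde H,\widetilde\beta_-,\widetilde\beta_+)\in\mathcal P$, based on the values of $X$ on $\mathcal G_N=\{0,\dots,N-1\}^2$, such that for $N$ large and all $\tau>0$,*
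$$\sup_{\vartheta\in\mathcal P}\mathbb P_\vartheta\big(|\widetilde\vartheta-\vartheta|>\tau/N\big)\le C\tau^{-2}.$$

*Proof.* See Appendix. □

### 5.2. Refinement of an edge

We describe the method for $\beta_+$. For $\beta_-$, exchange the two edges and reverse the orientation of the angles. An $h$-net will mean a fixed, equally spaced subset of $\mathbb R/\pi\mathbb Z$ with spacing in $[h/2,h]$.

Let $\bar\beta$ be a current estimate of $\beta_+$, and let $m\le L$ be positive integers. We consider two cases.

- **Square.** We have $m=L$. Put $w=\delta_0/4$ and $\beta_0=0$.
- **Strip.** We have $w:=m/L\le\delta_0/4$. Let $\beta_0$ be a point of a $w$-net nearest to $\bar\beta$.

With $e_1=\Theta(\beta_0)$ and $e_2=\Theta(\beta_0+\pi/2)$, set
$$\mathcal R=\{i_1e_1+i_2e_2:\ 1\le i_1\le m,\ 1\le i_2\le L\},$$
$$Y(x)=\sum_{l=1,2}\big(X(x+e_l)+X(x-e_l)-2X(x)\big).$$
The vector $Y=(Y(x))_{x\in\mathcal R}$ requires at most $9mL$ values of $X$. For deterministic $\beta_0$, denote its covariance matrix by $\mathsf S(H,\beta_-,\beta_+)$. Define
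$$\Xi_\beta(x,y)=\exp\Big(-\tfrac12\big((x-y)\cdot\Theta(\beta)\big)^2\Big),\qquad\mathcal T(\beta)=Y^\top\Xi_\beta Y-\operatorname{tr}\big(\Xi_\beta\,\mathsf S(\widetilde H,\widetilde\beta_-,\beta)\big).$$

Let $h=1/(L\sqrt m)$. The candidates are the points of an $h$-net lying in $[\bar\beta-w,\bar\beta+w]$. The estimator $\widehat\beta_+$ is the largest candidate with $\mathcal T(\beta)>0$, or $\bar\beta-w$ if there is none.

**Proposition 5.2.** *Let $\widetilde\vartheta\in\mathcal P$ and $\bar\beta$ depend on $X$ in an arbitrary measurable way. For $\vartheta\in\mathcal P$ and $1\le\tau\le\sqrt m$,*
$$\mathbb P_\vartheta\Big(|\widehat\beta_+-\beta_+|>\frac{\tau}{L\sqrt m},\ \ |\bar\beta-\beta_+|\le w,\ \ |\widetilde\vartheta-\vartheta|\le\min\big(m^{-1/2},\tfrac{\delta_0}2\big)\Big)\le Ce^{-c\tau}.$$

*Proof.* See Appendix. □

## 6. Conclusion

On the compact set $\mathcal P$, the error $n^{-1/2}$ obtained in [1] for the coherence index can be reduced to $n^{-3/4}$ using only the pixels of a square image. No other placement of $n$ points chosen in advance improves this order. Further gains require feedback: each additional round divides the gap between the exponent and $1$ by four, and no procedure passes $n^{-1}$.

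We have not determined the optimal constants or limit distributions. The isotropic boundary $\delta=\pi/2$, cones that shrink with $n$, and the observation of exact monogenic coefficients are not covered.

## Appendix A. Proofs

**Proof of Lemma 3.1.** Let $u=\sum_ju_j$. By duality, $\|u\|_E$ is the supremum of $|\sum_x\mu_xu(x)|$ over complex weights on $E$ with zero sum for which the right side of (1) is at most $1$. Fourier inversion and the Cauchy–Schwarz inequality on $\mathcal C$ give
$$\|u\|_E^2\le C\int|\widehat u(\xi)|^2|\xi|^{2H+2}\,d\xi .$$
Since $0<2H+2<4$,
$$\sum_j\frac{2^{2j(H+1)}}{1+2^{4j}|\xi|^4}\le C|\xi|^{-2H-2}.$$
Cauchy–Schwarz in $j$ then gives
$$|\widehat u|^2|\xi|^{2H+2}\le C\sum_j2^{-2j(H+1)}\big(1+2^{4j}|\xi|^4\big)|\widehat u_j|^2 ,$$
and Plancherel's theorem concludes. □

**Proof of Lemma 3.2.** *Construction.* Take a Euclidean minimum spanning tree of $E$. Its $n$ edges will be the labels. Let $S$ be the vertex set of a subtree with at least two points, and let $D=\operatorname{diam}S$. Consider the path, with $s$ edges, joining two points of $S$ at distance $D$.

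Removing the $i$-th edge of this path cuts $S$ into two parts, the smaller of which has $m_i\ge\min(i,s+1-i)$ points. Thus $\sum_i1/(4m_i^2)<1$, and some edge $e$ of the path has length at least $D/(4m_i^2)$. Remove it, and set $S_e=S$ and $D_e=D$. Let $A_e$ be the smaller part and $m_e=\#A_e$.

Start with $S=E$ and repeat in both parts until only singletons remain. Ties are broken lexicographically, so everything is a Borel function of $E$.

Define representatives by $\operatorname{rep}\{x\}=x$ and $\operatorname{rep}S_e=\operatorname{rep}(S_e\setminus A_e)$. Put $a_e=\operatorname{rep}A_e$ and $b_e=\operatorname{rep}S_e$. The sets $S_e$ are nested or disjoint, and we have two elementary facts.

- (a) If $S_e\subset S$, where $S$ is a set of the hierarchy, and $\operatorname{rep}S\in S_e$, then $\operatorname{rep}S=b_e\notin A_e$.
- (b) If $e\neq e'$ and $A_e\cap A_{e'}\ne\emptyset$, then, up to exchanging them, $S_e\subset A_{e'}$. In that case $m_{e'}\ge2m_e$.

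(i) The case $e=e'$ is clear. If $S_{e'}$ is disjoint from $S_e$ or strictly contained in it, then $a_{e'}$ and $b_{e'}$ are both in $A_e$ or both outside it. If $S_e\subsetneq S_{e'}$, then neither lies in $A_e$, by (a).

(ii) Let $\kappa_e=4\max m_{e'}^2$, the maximum being over the tree edges $e'$ with exactly one endpoint in $A_e$. These include $e$, and they all satisfy $S_{e'}\supset S_e$. Each therefore has length at least $D_{e'}/(4m_{e'}^2)\ge D_e/\kappa_e$. In a minimum spanning tree, the distance between the two sides of a cut is attained by a tree edge. This gives the separation bound, and the other two bounds are immediate.

(iii) Charge $e$ to an edge $e'$ attaining the maximum. Then $m_e\le m_{e'}$, and $A_e$ contains an endpoint of $e'$. By (b), $e'$ is charged at most $2(1+\log_2m_{e'})$ times. Hence $\sum_e\kappa_e^{1/4}\le C\sum_em_e^{3/4}$. By (b) again, the sets $A_e$ with $2^i\le m_e<2^{i+1}$ are disjoint, so there are at most $(n+1)2^{-i}$ of them. Summing over $i$ proves (iii).

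(iv) For $e\ne e'$, (a) and (b) show that $a_{e'}\notin A_e$ or $a_e\notin A_{e'}$. By (ii), the points $a_e$ with $j_e=j$ and $2^i\le\kappa_e<2^{i+1}$ are thus $2^{j-i-1}$-separated. A square of side $2^j$ contains at most $C4^i$ of them. Their contribution to the sum is at most $C2^{-i}$, which is summable. □

**Proof of Proposition 3.3.** Put $a=1/108$ and $\gamma=\min(H_0,1-H_1)$, and write $t_e(x)=\langle(x-a_e)/D_e\rangle$.

*Step 1: approximate indicators.* Choose unit vectors $v_1,v_2$ at angle $\delta_0$ that span a convex sector contained in $\mathcal C$. For $\Im z_1,\Im z_2\ge0$, let
$$P(z)=(1-iz_1)^{1/2}+(1-iz_2)^{1/2}-2 .$$
Each square root has real part at least $\max\big(1,(|z_l|/2)^{1/2}\big)$. Hence $\varphi(x)=1/\big(1+P(x\cdot v_1,x\cdot v_2)\big)$ satisfies
$$\varphi(0)=1,\qquad|1-\varphi|\le1,\qquad|\varphi(x)|\le C\langle x\rangle^{-1/2},\qquad|\nabla\varphi|+|D^2\varphi|\le C .$$
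For a constant $\sigma\in(0,1)$ to be fixed in Step 2, define
$$\rho_e=\sigma^2D_e\kappa_e^{-5},\qquad G_e(x)=1-\prod_{y\in A_e}\Big(1-\varphi\Big(\frac{x-y}{\rho_e}\Big)\Big),\qquad h_e=G_e^{649}.$$
Then $h_e=1$ on $A_e$, and
$$|G_e|\le2,\qquad|\nabla G_e|\le C\kappa_e/\rho_e,\qquad|D^2G_e|\le C\kappa_e^2/\rho_e^2 .$$

Suppose that $d:=\operatorname{dist}(x,A_e)\ge D_e/(2\kappa_e)$. Then $D_et_e(x)\le2D_e+d\le5\kappa_ed$, so
$$|G_e(x)|\le C\kappa_e(\rho_e/d)^{1/2}\le C\sigma\kappa_e^{-1}t_e(x)^{-1/2}.$$
At such points it follows that
$$|h_e|+D_e|\nabla h_e|\le C\sigma\,\kappa_e^{-325}\,t_e^{-324}.\tag{5}$$
At the remaining points $t_e\le3$. Therefore, on the whole plane,
$$|h_e|+D_e^2|D^2h_e|\le C\sigma^{-4}\kappa_e^{12}\,t_e^{-3}.\tag{6}$$
In the coordinates $(x\cdot v_1,x\cdot v_2)$, the square integrable function $h_e$ has a bounded holomorphic extension to the product of the upper half-planes. By the Paley–Wiener theorem in each variable, its spectrum lies in the sector spanned by $v_1,v_2$, hence in $\mathcal C$.

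The error $\epsilon_e=h_e-\mathbf 1_{A_e}$ satisfies, for $x,y\in E$,
$$|\epsilon_e(x)-\epsilon_e(y)|\le C\sigma\kappa_e^{-324}\min\Big(1,\frac{|x-y|}{D_e}\Big)\big(t_e(x)^{-324}+t_e(y)^{-324}\big).\tag{7}$$
If $|x-y|\ge D_e/(2\kappa_e)$, this follows from (5) and from $\epsilon_e=0$ on $A_e$. Otherwise $x$ and $y$ are both in $A_e$, where the left side vanishes, or both outside it. In the latter case (5) holds along the segment $[x,y]$, and we integrate the gradient.

*Step 2: correction of the errors.* Set $\Delta_eg=D_e^{-H}(g(a_e)-g(b_e))$. By Lemma 3.2(i) and (7),
$$\big|\Delta_{e'}(D_e^Hh_e)-\mathbf 1_{e=e'}\big|\le\Gamma_{e'e}:=C\sigma\,2^{-\gamma|j_e-j_{e'}|}\kappa_e^{-324}\big(t_e(a_{e'})^{-324}+t_e(b_{e'})^{-324}\big).$$
Since $324a=3$, Lemma 3.2(iv) gives $\sum_e\Gamma_{e'e}^a\le C\sigma^a$ for every $e'$. Fix $\sigma$ so that this is at most $1/2$. By subadditivity of $t\mapsto t^a$, the matrix $\Pi=\sum_{k\ge0}\Gamma^k$ satisfies
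$$\sum_e\Pi_{e'e}^a\le2\quad\text{for every }e'.$$
In particular its row sums are bounded. Note that $\Gamma$ and $\Pi$ do not depend on $\vartheta$.

Given $g:E\to\mathbb C$, a Neumann series provides coefficients $z_e$ such that $u=\sum_ez_eD_e^Hh_e$ satisfies $\Delta_eu=\Delta_eg$ for all $e$. They obey $|z_{e'}|\le\sum_e\Pi_{e'e}|\Delta_eg|$, so that
$$|z_{e'}|^2\le C\sum_e\Pi_{e'e}|\Delta_eg|^2 .$$
The $n$ functionals $\Delta_e$ are linearly independent by Lemma 3.2(i), and they vanish on constants. Hence $u-g$ is constant on $E$.

Let $u_j$ be the sum of the terms of $u$ with $j_e=j$. By (6), Cauchy–Schwarz and Lemma 3.2(iv),
$$|u_j|^2+2^{4j}|D^2u_j|^2\le C2^{2jH}\sum_{e:\,j_e=j}|z_e|^2\kappa_e^{27}\,t_e^{-3}.$$
Lemma 3.1 now yields
$$\|g\|_E^2\le C\sum_e\kappa_e^{27}|z_e|^2\le C\sum_eW_e|\Delta_eg|^2,\qquad W_e=\sum_{e'}\kappa_{e'}^{27}\Pi_{e'e}\ge1.\tag{8}$$
Moreover, $\sum_eW_e^a\le2\sum_e\kappa_e^{1/4}\le Cn$.

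*Step 3: weights on squares.* For $Q\in\mathcal D_j$, define $V_Q$ by
$$V_Q^{216}=\sum_eW_e\,2^{-\gamma|j-j_e|}\,\#\big(\{a_e,b_e\}\cap Q\big).$$
Raise this to the powers $a$ and $a/2$, use subadditivity, and sum over $Q$ and $j$. Since $W_e\ge1$, we obtain (2).

For $x\in Q\in\mathcal D_j$, let $N_j(x)$ be $2^{-jH}$ times the supremum of $|g_j|+2^j|\nabla g_j|$ over the disc of center $x_Q$ and radius $3\cdot2^j$. Using the size of $g_j$ when $j<j_e$, and its gradient when $j\ge j_e$, we get
$$|\Delta_eg_j|\le C2^{-\gamma|j-j_e|}\big(N_j(a_e)+N_j(b_e)\big).$$
Cauchy–Schwarz in $j$ and (8) give (3). □

**Proof of Proposition 4.1.** It suffices to show that $\|\sum c_{jk}\psi_{jk}\|_E^2\le C\sum\Lambda_{jk}c_{jk}^2$ for finitely supported real $c$. The idea is to multiply each wavelet by a function that pushes its spectrum into the cone and is close to $1$ where the weights are large.

Let $\theta=\Theta(\beta)$, and let $v$ be obtained by rotating $\theta$ through the angle $\delta_0$ towards the inside of the cone. At scale $j$, use the coordinates $s=2^{-j}x\cdot\theta$ and $y=2^{-j}x\cdot v$. Let $(s_Q,y_Q)$ be those of $x_Q$. With $p=216$, put
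$$R_{Qk}=V_Q\langle k-s_Q\rangle^{-2},\qquad F_{jk}(y)=\prod_{Q\in\mathcal D_j}\Big(\frac{y-y_Q+i}{y-y_Q+i+iR_{Qk}}\Big)^{p}.$$
Only finitely many factors differ from $1$, and $\sum_QR_{Qk}=\Lambda_{jk}$.

On the half-plane $\Im y\ge-1$, each factor is holomorphic with modulus at most $1$. Also $1-F_{jk}(y)=ip\Lambda_{jk}/y+O(|y|^{-2})$ at infinity. Closing the contour upwards gives
$$\int_{\Im y=-1}|1-F_{jk}|^2\le2\int_{\Im y=-1}\Re(1-F_{jk})=2\pi p\Lambda_{jk}.$$
By the Paley–Wiener theorem, $1-F_{jk}$ has spectrum in $[0,\infty)$, and
$$\int_{\mathbb R}\big(|1-F_{jk}|^2+|F_{jk}'|^2+|F_{jk}''|^2\big)\le C\Lambda_{jk}.\tag{9}$$
On the set $\{|y-y_Q|\le4,\ \Im y\ge-1\}$, the fraction indexed by $Q$ has modulus at most $\min(1,5/R_{Qk})$. Cauchy's estimate then gives
$$|F_{jk}(y)|+|F_{jk}'(y)|\le C(1+R_{Qk})^{-p}\quad\text{for real }y\text{ with }|y-y_Q|\le3.\tag{10}$$

Write $\sum c_{jk}\psi_{jk}=2\Re\big(\sum_ju_j+\sum_jg_j\big)$, where
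$$u_j=2^{jH}\sum_kc_{jk}\Psi^+(s-k)\big(1-F_{jk}(y)\big),\qquad g_j=2^{jH}\sum_kc_{jk}\Psi^+(s-k)F_{jk}(y).$$

The spectrum of $u_j$ lies in the convex sector spanned by $\theta$ and $v$, hence in $\mathcal C$. The decay of $\Psi^+$, Cauchy–Schwarz in $k$ and (9) give
$$\int_{\mathbb R^2}\big(|u_j|^2+2^{4j}|D^2u_j|^2\big)\le C2^{2j(H+1)}\sum_k\Lambda_{jk}c_{jk}^2 .$$
By Lemma 3.1, $\|\sum_ju_j\|_E^2\le C\sum\Lambda_{jk}c_{jk}^2$.

For $g_j$, (10) and the decay of $\Psi^+$ show that the term indexed by $Q$ in (3) is at most
$$C\sum_kc_{jk}^2\,V_Q^p\langle k-s_Q\rangle^{-2p}(1+R_{Qk})^{-2p}=C\sum_kc_{jk}^2\frac{R_{Qk}^p}{(1+R_{Qk})^{2p}}\le C\sum_kc_{jk}^2R_{Qk}.$$
Summing over $Q$ and $j$ gives the same bound for $\|\sum_jg_j\|_E^2$.

Finally, $\operatorname{tr}(\Sigma^{-1}K_\beta)=\operatorname{tr}(T^*\Sigma^{-1}T)\le C\sum\Lambda_{jk}\le Cn$ by (2). □

**Proof of Proposition 4.2.** We have $\sum_k\langle k-s\rangle^{-2}\langle k-s'\rangle^{-2}\le C\langle s-s'\rangle^{-2}$. The left side of the claim is therefore at most
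$$C\sum_j\sum_{Q,Q'\in\mathcal D_j}V_QV_{Q'}\,\nu\big(2^{-j}(x_Q-x_{Q'})\big),$$
where, for $z\in\mathbb Z^2$,
$$\nu(z)=\frac1\ell\int_U\sup_{|\beta'-\beta|\le\varepsilon}\langle z\cdot\Theta(\beta')\rangle^{-2}\,d\beta .$$

Let $\rho=\sqrt{n/\ell}\ge1$. If $|z|>\rho$, integration over a full period gives $\nu(z)\le C(\varepsilon+1/\rho)/\ell$. By (2), the corresponding terms contribute at most $Cn^2(\varepsilon+1/\rho)/\ell$.

If $|z|\le\rho$, the integrand is at most $\langle(|z\cdot\Theta(\beta)|-\rho\varepsilon)_+\rangle^{-2}$. A band of unit width contains at most $C\rho$ such lattice points, so $\sum_{|z|\le\rho}\nu(z)\le C\rho(1+\rho\varepsilon)$. Using $2V_QV_{Q'}\le V_Q^2+V_{Q'}^2$ and (2), these terms contribute at most $Cn\rho(1+\rho\varepsilon)$. The choice of $\rho$ gives the result. □

**Proof of Theorem 2.2.** Parametrize $\mathcal I$ by $t=\delta$ or $t=\alpha_0$. Each edge is then a constant plus or minus $t$. It is enough to find two values of $t$, at distance at least $c\,\varepsilon_{n,r}$, for which the laws of the data are within total variation distance $1/2$. Any test between them then has error probabilities summing to at least $1/2$, which gives the theorem.

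By adding points that the estimator ignores, we may assume that all sampled points are distinct and nonzero. We may also assume that there are exactly $n$ points in each round if $r<\infty$, and $n$ rounds of one point if $r=\infty$. For finite $r$, constants may depend on $r$. The seed is counted as part of the data.

*Step 1: the score.* Given the seed, the density $p_t$ of the successive observations $\mathsf y=(\mathsf y_k)$ is a product of Gaussian conditional densities. It equals the centered Gaussian density with the covariance $\Sigma$ of the realized design.

Let $\Sigma=\mathsf L\mathsf L^\top$ be the Cholesky factorization in the order of observation. The coordinates $Z_k$ of $\mathsf L^{-1}\mathsf y$ are the normalized innovations. Under $\mathbb P_t$, each is standard normal and independent of the past.

By (4), $\partial_t\log p_t=\pm S_{\beta_+}\pm S_{\beta_-}$, where
$$S_\beta=\tfrac12\big(\mathsf y^\top\Sigma^{-1}K_\beta\Sigma^{-1}\mathsf y-\operatorname{tr}\Sigma^{-1}K_\beta\big)=\tfrac12\Big(\Big\|\sum_kZ_kd_k\Big\|^2-\sum_k\|d_k\|^2\Big).$$
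Here $d_k\in\ell^2(\mathbb Z^2)$ is the $k$-th row of $\mathsf L^{-1}T$. It depends only on the first $k$ sampling points, so it is known before $\mathsf y_k$ is observed. Moreover, for every $k$, the operator $\sum_{l\le k}d_l\otimes d_l$ equals $T^*\Sigma^{-1}T$ for the design formed by the origin and the first $k$ points.

*Step 2: the case $r=\infty$.* The partial sums of $\sum_k Z_kd_k$ form a martingale. By Proposition 4.1,
$$\mathbb E_t|S_\beta|\le\mathbb E_t\sum_k\|d_k\|^2\le Cn .$$
Integrating in $t$ gives $d_{TV}(\mathbb P_t,\mathbb P_{t'})\le Cn|t-t'|$, which settles this case.

*Step 3: a bound for finitely many rounds.* Let $E_i$ be the design after round $i$. It is determined by the first $i-1$ rounds. Consider the data of the first $s\le r$ rounds and their score $S_\beta$. We claim that, for every $\mathcal J>0$,
$$\mathbb E_t\big[S_\beta^2\,\mathbf 1\{J_{E_i}(\beta)\le\mathcal J\text{ for all }i\le s\}\big]\le C\mathcal J.\tag{11}$$

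Replace $d_k$ by $0$ throughout every round $i$ for which $J_{E_i}(\beta)>\mathcal J$. This preserves predictability and changes nothing on the event in (11). Let $M_i=\sum Z_kd_k$ and $B_i=\sum d_k\otimes d_k$, with sums over round $i$. Given the earlier rounds, $M_i$ is centered Gaussian with covariance $B_i$.

By Proposition 4.1, $0\le B_i\le C\operatorname{diag}(\Lambda^{(i)})$ for a nonnegative sequence with $\|\Lambda^{(i)}\|_{\ell^2}^2\le\mathcal J$. In particular $\|B_i\|_{HS}^2\le C\mathcal J$. The modified score is
$$\frac12\sum_i\big(\|M_i\|^2-\operatorname{tr}B_i\big)+\sum_{i'<i}(M_{i'},M_i)_{\ell^2}.$$
The diagonal terms satisfy $\mathbb E(\|M_i\|^2-\operatorname{tr}B_i)^2=2\,\mathbb E\|B_i\|_{HS}^2\le C\mathcal J$. For $i'<i$,
$$\mathbb E(M_{i'},M_i)^2=\mathbb E(M_{i'},B_iM_{i'})\le C\,\mathbb E\sum_{j,k}\Lambda^{(i)}_{jk}M_{i'}(j,k)^2\le C\sqrt{\mathcal J}\,\Big(\mathbb E\sum_{j,k}M_{i'}(j,k)^4\Big)^{1/2}.$$
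The last expectation is at most $3\,\mathbb E\|B_{i'}\|_{HS}^2\le C\mathcal J$. This proves (11).

*Step 4: induction on the rounds.* Let $I_0$ be an interval of admissible values of $t$, of fixed length $\ell_0\le1$. For a small constant $\lambda\in(0,1)$, put
$$\ell_s=\lambda n^{-3/4}\ell_{s-1}^{1/4},\qquad\text{so that}\qquad\ell_s\asymp n^{-1+4^{-s}}.$$
For large $n$ and $1\le s\le r$, we have $n\ell_{s-1}\ge1$ and $\ell_s\le\ell_{s-1}/2$. Let $\mathbb P_t^s$ be the law of the seed and the first $s$ rounds. We construct nested intervals $I_s$ of length $\ell_s$ such that
$$d_{TV}(\mathbb P_t^s,\mathbb P_{t'}^s)\le\frac s{2r}\qquad\text{for all }t,t'\in I_s.\tag{12}$$

The case $s=0$ is trivial. Suppose that $I_{s-1}$ has been constructed, and fix $t_0\in I_{s-1}$. For an interval $I$, set
$$\mathcal Z(I)=\sum_{i\le s}\ \sup_{t\in I}\big[J_{E_i}(\beta_+(t))+J_{E_i}(\beta_-(t))\big].$$
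Average $\mathcal Z([t,t+\ell_s])$ over $t$ in the first half of $I_{s-1}$, and apply Proposition 4.2 to each realization of the designs. By Fubini's theorem, some $I_s\subset I_{s-1}$ of length $\ell_s$ satisfies
$$\mathbb E_{t_0}\mathcal Z(I_s)\le b:=C\big(n^{3/2}\ell_{s-1}^{-1/2}+n^2\ell_s/\ell_{s-1}\big).$$

The event $\Omega=\{\mathcal Z(I_s)\le4rb\}$ depends only on the first $s-1$ rounds. Markov's inequality and the induction hypothesis give
$$\mathbb P_t(\Omega^c)\le\frac1{4r}+\frac{s-1}{2r}\qquad\text{for }t\in I_s .$$
For $t,t'\in I_s$, (11) then yields
$$d_{TV}(\mathbb P^s_t,\mathbb P^s_{t'})\le\mathbb P_t(\Omega^c)+\int_{I_s}\mathbb E_\tau\big[|\partial_\tau\log p_\tau|\,\mathbf 1_\Omega\big]\,d\tau\le\frac1{4r}+\frac{s-1}{2r}+C\ell_s\sqrt b .$$
Now
$$\ell_s^2b=C\big(\lambda^2+\lambda^3(n\ell_{s-1})^{-1/4}\big)\le C\lambda^2 .$$
For $\lambda$ small enough, the last term of the previous bound is at most $1/(4r)$, and (12) follows. The endpoints of $I_r$ are the two required values. □

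**Proof of Proposition 5.1.** Take $\beta_0=0$ in the definition of $Y$, and let
$$q(\xi)=\big(4-2\cos(\xi\cdot e_1)-2\cos(\xi\cdot e_2)\big)^2=\sum_zq_ze^{iz\cdot\xi}.$$
On the lattice, $Y$ is stationary with spectral density $q(\xi)\sum_{k\in\mathbb Z^2}f_\vartheta(\xi+2\pi k)$. Since $q(\xi)\le C|\xi|^4$, this density and its derivative in $H$ are bounded, uniformly in $H\in[H_0,H_1]$ and in the cone. The covariance of $Y$ is
$$\varrho_\vartheta(z)=\int_{\beta_-}^{\beta_+}k_\alpha\big(z\cdot\Theta(\alpha)\big)\,d\alpha,$$
where, for a smooth function $c_H>0$ of $H$,
$$k_\alpha(t)=\int_{\mathbb R}e^{i\omega t}q(\omega\Theta(\alpha))|\omega|^{-2H-1}\,d\omega=-c_H\sum_zq_z|t+z\cdot\Theta(\alpha)|^{2H}.\tag{13}$$
In particular $\varrho_\vartheta(z)$ is $C^1$ in $\vartheta$. We check two identifiability properties.

First, the sequence $\varrho_\vartheta$ determines $\vartheta$. Indeed, it determines the periodization of $f_\vartheta$, which equals $f_\vartheta+O(1)$ near the origin.

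Second, the three sequences of partial derivatives are linearly independent. They are the Fourier coefficients of three nonzero measures on the torus. The one for $H$ is absolutely continuous. By (13), the other two have no atoms and are carried by the images of two nonparallel lines. These images are Lebesgue-null and meet in a countable set, so the three measures are mutually singular.

It follows that there is a finite set $F\subset\mathbb Z^2$ with
$$\max_{z\in F}|\varrho_\vartheta(z)-\varrho_{\vartheta'}(z)|\ge c|\vartheta-\vartheta'|\qquad\text{on }\mathcal P\times\mathcal P .$$
Otherwise there would be pairs $\vartheta_k\ne\vartheta_k'$ violating this with $c=1/k$ and $F=\{|z|\le k\}$. Pass to convergent subsequences. Distinct limits contradict the first property. Equal limits contradict the second, after division by $|\vartheta_k-\vartheta_k'|$.

For $z\in F$, the empirical covariance $\widehat\varrho(z)$ of $Y$, computed over the available pairs, is unbiased. Its variance is $O(N^{-2})$ because the spectral density is bounded. Let $\widetilde\vartheta$ be a measurable minimizer over $\mathcal P$ of $\max_F|\widehat\varrho-\varrho_{\vartheta'}|$. Then $|\widetilde\vartheta-\vartheta|\le C\max_F|\widehat\varrho-\varrho_\vartheta|$, and Chebyshev's inequality concludes. □

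**Proof of Proposition 5.2.** The bounds on the spectral density and formula (13) hold for the lattice generated by any orthonormal pair $e_1,e_2$. Thus $\|\mathsf S\|_{op}+\|\partial_H\mathsf S\|_{op}\le C$. Moreover
$$\mathsf S=\int_{\beta_-}^{\beta_+}\mathsf K_\alpha\,d\alpha,\qquad\mathsf K_\alpha(x,y)=k_\alpha\big((x-y)\cdot\Theta(\alpha)\big).$$
The moments of $(q_z)$ of order at most three vanish, so Taylor's formula in (13) gives $|k_\alpha(t)|\le C\langle t\rangle^{-2}$. Both $\Xi_\beta$ and $\mathsf K_\alpha$ are positive semidefinite. We work on the event where $\bar\beta$ and $\widetilde\vartheta$ satisfy the conditions of the statement, and split $\mathcal T(\beta)$ into a signal, a bias and a noise.

*Signal.* This term is
$$\operatorname{tr}\big(\Xi_\beta[\mathsf S(H,\beta_-,\beta_+)-\mathsf S(H,\beta_-,\beta)]\big)=\int_\beta^{\beta_+}\operatorname{tr}(\Xi_\beta\mathsf K_\alpha)\,d\alpha .$$
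With $\phi$ the standard normal density,
$$\operatorname{tr}(\Xi_\beta\mathsf K_\alpha)=\iint\phi(\omega)\,\frac{q(\omega'\Theta(\alpha))}{|\omega'|^{2H+1}}\,\Big|\sum_{x\in\mathcal R}e^{ix\cdot(\omega\Theta(\beta)-\omega'\Theta(\alpha))}\Big|^2d\omega\,d\omega'\ge0 .$$
For a candidate $\beta$, we have $|x\cdot\Theta(\beta)|\le3m$ on $\mathcal R$, both for the square and for the strip. Suppose that $|\alpha-\beta|\le1/(10L)$, and restrict the integral to $\omega\in[1,2]$ and $|\omega'-\omega|\le1/(6m)$. All phases are then at most $1$ in absolute value, so the sum has modulus at least $mL/2$. The other factors are bounded below. Hence $\operatorname{tr}(\Xi_\beta\mathsf K_\alpha)\ge cmL^2$.

Therefore, if $|\beta-\beta_+|=uh$, the signal has the sign of $\beta_+-\beta$ and modulus at least
$$c\,L\sqrt m\,\min(u,\sqrt m).\tag{14}$$

*Bias.* This term is $\operatorname{tr}\big(\Xi_\beta[\mathsf S(H,\beta_-,\beta)-\mathsf S(\widetilde H,\widetilde\beta_-,\beta)]\big)$. Since $\operatorname{tr}\Xi_\beta=mL$, changing $H$ costs at most $CmL|\widetilde H-H|$. For $\alpha$ between $\beta_-$ and $\widetilde\beta_-$, the distance from $\alpha-\beta$ to $\pi\mathbb Z$ is at least $\delta_0$. Hence
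$$\operatorname{tr}(\Xi_\beta\mathsf K_\alpha)\le CmL\sum_{z\in\mathbb Ze_1+\mathbb Ze_2}\langle z\cdot\Theta(\beta)\rangle^{-2}\langle z\cdot\Theta(\alpha)\rangle^{-2}\le CmL .$$
The bias is thus at most $CmL|\widetilde\vartheta-\vartheta|\le CL\sqrt m$.

*Noise.* This term is $Y^\top\Xi_\beta Y-\operatorname{tr}(\Xi_\beta\mathsf S(\vartheta))$. For deterministic $(\beta_0,\beta)$, it has the law of $\sum_l\lambda_l(Z_l^2-1)$, with independent standard normal $Z_l$ and
$$\sum_l\lambda_l^2\le\|\mathsf S\|_{op}^2\|\Xi_\beta\|_{HS}^2\le CmL^2 .$$
The last inequality holds because a band of unit width contains at most $CL$ points of $\mathcal R$. By the standard exponential bound for such sums, the noise exceeds $uL\sqrt m$ in modulus with probability at most $Ce^{-cu}$.

*Union bound.* We use the classical device of a discretized pilot. When $|\bar\beta-\beta_+|\le w$, the angle $\beta_0$ belongs to a deterministic set of bounded cardinality. All candidates belong to the deterministic set of at most $Cm^{3/2}$ net points within $2w$ of $\beta_+$. No independence between $\bar\beta$, $\widetilde\vartheta$ and $Y$ is therefore needed.

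We may assume that $\tau$ exceeds a large constant, since otherwise the claim is trivial. At distance at least $(\tau-1)h$ from $\beta_+$, the bias is then at most half of (14). The probability that $\mathcal T$ has the wrong sign at some candidate at such a distance is at most
$$C\sum_{u\in\mathbb N,\ u\ge\tau-2}e^{-cu}+Cm^{3/2}e^{-c\sqrt m}\le Ce^{-c'\tau}.$$
If all these signs are correct, then $|\widehat\beta_+-\beta_+|\le\tau h$. □

**Proof of Theorem 2.3.** It suffices to estimate the two edges. The estimators of $\alpha_0$, $\delta$ and $\chi$ are obtained by substitution, after projecting the estimated half-opening on $[\delta_0,\pi/2-\delta_0]$.

*First round.* Observe $X$ on $\mathcal G_N$, with $N=\lfloor\sqrt{n/r}\rfloor$ if $r<\infty$ and $N=\lfloor\sqrt{n/2}\rfloor$ otherwise. By Proposition 5.1, $|\widetilde\vartheta-\vartheta|\le N^{-1/2}$ with probability at least $1-C/N$. We keep this pilot throughout. All later choices have $m\le N$, so on this event the pilot meets the condition of Proposition 5.2 for large $n$.

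Apply that proposition to the same grid, with $m=L=N-2$, $\bar\beta=\widetilde\beta_\pm$ and a large constant $\tau$. Both edges are then known up to $C\tau n^{-3/4}$, except with probability $Ce^{-c\tau}+o(1)$.

*Finite $r$.* Suppose that the edges are known up to a deterministic $\varepsilon\asymp n^{-1+4^{-s}}$, with $1\le s<r$. Choose
$$L=\lfloor c_r\sqrt{n/\varepsilon}\rfloor,\qquad m=\lceil\varepsilon L\rceil ,$$
where $c_r$ is so small that $18mL\le n/r$ for large $n$. Then $m/L\ge\varepsilon$ and $m/L\to0$, while $m\asymp\sqrt{n\varepsilon}\to\infty$. Sample one strip for each edge. The new accuracy is
$$\frac{\tau}{L\sqrt m}\asymp\tau\,n^{-3/4}\varepsilon^{1/4}\asymp n^{-1+4^{-s-1}},$$
and the failure probability increases by at most $Ce^{-c\tau}$. After $r$ rounds, the result follows by choosing $\tau$ large.

*The case $r=\infty$.* After the first round, the accuracy is $x_1/n$ with $x_1\asymp n^{1/4}$, except with probability $\eta/2$. Fix a large constant $K$. As long as $x_s\ge K$, sample one strip for each edge with
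$$m=\lceil2x_s^{1/3}\rceil,\qquad L=\lfloor mn/x_s\rfloor,\qquad\tau=\sqrt m .$$
Then $x_s/n\le m/L\le2x_s/n$, and the new accuracy is $1/L\le x_{s+1}/n$, where $x_{s+1}=x_s^{2/3}$.

This round costs at most $18mL\le162\,n\,x_s^{-1/3}$ points and fails with probability at most $C\exp(-cx_s^{1/6})$. The sums of $x_s^{-1/3}$ and of $\exp(-cx_s^{1/6})$ over the rounds performed tend to $0$ as $K\to\infty$, uniformly in $n$. For $K$ large, these rounds therefore use at most $n/2$ points and fail with total probability at most $\eta/2$. The procedure stops after $O(\log\log n)$ rounds, with accuracy at most $K/n$. □
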